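# A Variance Reduction Approach to Semi-Random Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank matrix or a sparse vector can be recovered in nearly linear time from measurements with the restricted isometry property (RIP). The analyses of the standard fast methods fail when an adversary adds further measurements, even correct ones. In this semi-random model, the known algorithms for low-rank matrices are polynomially slower than reading the input. The known fast algorithm for sparse vectors needs an entrywise bound on the good measurements.

We give one algorithm for both problems that assumes only that an unknown subset of the measurements has the RIP. It recovers a low-rank $d\times d$ matrix from $n$ measurements in time $\tilde O(nd^2)$, and a sparse vector in time nearly linear in the number of nonzero entries of the input. If the best reweighting of the measurements has restricted condition number $\kappa$, the running time grows by a factor $\sqrt\kappa$.

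The algorithm never searches for the good measurements. It minimizes a single convex loss that dominates every admissible reweighting, using an accelerated variance-reduced method in a norm adapted to the rank.

## 1 Introduction.

Fast algorithms for linear inverse problems are usually analyzed for well-conditioned measurements. Data pooled from several sources need not be well conditioned, even when one source alone would be. Additional correct data can therefore slow an iterative method down, or lead it to a wrong answer.

The **semi-random model** isolates this effect by hiding a good set of measurements among arbitrary ones. Nuclear norm and $\ell_1$ minimization still succeed, since the added constraints only shrink the feasible set. The question is whether this robustness is compatible with nearly linear running time. Kelner et al. [18] showed that it is for sparse vectors, if the good measurements have bounded entries. Gao and Cheng [12] extended their approach to low-rank matrices, with a polynomial loss in running time. To our knowledge, nearly linear time for semi-random matrix sensing has remained open. We give such an algorithm.

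### 1.1 The setting of semi-random recovery.

Let $E=\mathbb R^{d\times d}$ (the *matrix case*) or $E=\mathbb R^d$ (the *vector case*). We identify a vector with a diagonal matrix, so its rank is its number of nonzero entries. The learner receives nonzero $a_1,\dots,a_n\in E$ and responses
$$b_i=\langle a_i,x^\star\rangle+\xi_i ,$$
where $x^\star$ has rank at most $s$ and $\xi$ is noise. The measurements have a **planted RIP** if some unknown set $S\subseteq[n]$ of size $m$ satisfies
$$0.4\,\|v\|_2^2\le\frac1m\sum_{i\in S}\langle a_i,v\rangle^2\le1.6\,\|v\|_2^2\qquad\text{whenever }\operatorname{rank}v\le4s. \tag{1}$$
Here $\|\cdot\|_2$ is the Euclidean (Frobenius) norm. The other measurements are arbitrary and may depend on $x^\star$ and on the planted ones.

#### Why is semi-random recovery hard?

The natural plan is to find weights under which the measurements have the RIP, and then to run a standard method. However, even verifying the RIP is NP-hard [4]. The algorithms of [12, 18] instead build weights suited to the current iterate, one measurement at a time. For matrices, each such update involves a spectral computation that costs much more than reading the measurement.

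### 1.2 Our contributions.

We first state the results informally, for exact measurements.

> **Theorem 1 (Informal).** Under a planted RIP, a low-rank matrix can be recovered to accuracy $\varepsilon$ in time $\tilde O(nd^2\log(1/\varepsilon))$.
>
> **Theorem 2 (Informal).** Under a planted RIP, a sparse vector can be recovered to accuracy $\varepsilon$ in time $\tilde O(\mathrm{nnz}\cdot\log(1/\varepsilon))$, where $\mathrm{nnz}$ is the total number of nonzero entries of the $a_i$.

Both bounds match the input size up to logarithmic factors, for every $s$. The formal statements also cover noise, arbitrary planted weights and poor conditioning.

| Problem | Work | Assumption beyond a planted RIP | Time |
|---|---|---|---|
| Low-rank | [12] | regularity of the good measurements | $nd^2\cdot\mathrm{poly}(d)$ |
| Low-rank | Theorem 6 | none | $\tilde O(nd^2)$ |
| Sparse | [18] | bounded entries | $\tilde O(nd)$ |
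| Sparse | Theorem 8 | none | $\tilde O(\mathrm{nnz})$ |

#### 1.2.1 The convex relaxation.

Let $k=\min\{2s,d\}$, and let $\|a\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values of $a$. If weights $w$ satisfy the upper RIP inequality with constant one, then $w_i\le\|a_i\|_{(k)}^{-2}$ for every $i$. The loss
$$\sum_{i=1}^n\frac{(\langle a_i,x\rangle-b_i)^2}{\|a_i\|_{(k)}^2}$$
therefore dominates the losses of all admissible weightings at once. Its own weights are far from admissible, and its smoothness constant can be as large as $n$. We show that this excess costs only logarithmic factors.

#### 1.2.2 The cost of solving the relaxation.

Each term of the loss has constant smoothness in the norm dual to $\|\cdot\|_{(k)}$. An accelerated variance-reduced method with batches of about $\sqrt n$ measurements then needs $\tilde O(\sqrt n)$ iterations, and so $\tilde O(1)$ passes over the data. Each iteration performs one singular value decomposition (SVD). Since $n\ge d$ and the matrix multiplication exponent satisfies $\omega<5/2$, all of these together cost $\tilde O(nd^2)$.

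Two further ingredients are needed. We cannot afford one SVD per measurement, so we estimate each $\|a_i\|_{(k)}$ in time $\tilde O(d^2)$, independently of $k$. We also design a regularizer whose steps are separable and piecewise polynomial, which permits sparse updates in the vector case.

### 1.3 Related work.

#### Semi-random inverse problems.

Semi-random models go back to Blum and Spencer [6]. Fast algorithms based on reweighting are known for matrix completion [8, 19], overdetermined linear systems [14] and sparse recovery [18]. The last of these and its matrix analogue [12] are closest to our work, and we adopt the noise benchmark of [18]. When the planted set is much larger than necessary, the algorithm of [18] can run in sublinear time. We do not recover that feature.

#### Variance reduction and row-action methods.

Our inner solver is a variant of Katyusha [1], where batches of size $\sqrt n$ were shown not to increase the total work. It uses the randomized snapshots of [20]. Non-Euclidean variants appear in [1, 21], and accelerated dual averaging with lazy sparse updates appears in [25]. Normalizing rows is standard for Kaczmarz methods [28]. For unstructured signals ($s=d$), their accelerated versions [22] already give our running time. The low-rank and sparse problems require a different norm.

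#### Multistage recovery and spectral estimation.

Alternating stochastic mirror descent with truncation was used in [15] for independent random measurements. The error bounds we derive from the null space property follow [11, 17]. Our norm estimator follows the approach of [26], which combines trace estimation with stochastic ridge regression; see also [10].

### 1.4 Organization.

Section 2 fixes notation and the computational model. Section 3 presents the assumptions and the relaxation. Section 4 gives the algorithm and the main theorem, and Section 5 treats sparse inputs. The proofs are in Section 6, except for the norm estimator, which is in the appendix.

## 2 Norms and spectral functions.

For $x\in E$, let $\sigma_1(x)\ge\dots\ge\sigma_d(x)$ be its singular values and $\|x\|_p$ their $\ell_p$ norm. Let $x_{[j]}$ retain the $j$ leading terms of an SVD. It is a nearest point of rank at most $j$, so
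$$\|x_{[s]}-x'\|_2\le2\|x-x'\|_2\qquad\text{whenever }\operatorname{rank}x'\le s. \tag{2}$$
Throughout, $k=\min\{2s,d\}$ and $q=\lceil\log_2(2d)\rceil$. Define the norm
$$\|a\|_{(k)}=\|a_{[k]}\|_2=\max\{\langle a,v\rangle:\operatorname{rank}v\le k,\ \|v\|_2\le1\}.$$
We write $\|\cdot\|$, without a subscript, for its dual, known as the $k$-support norm [2]. We have
$$\sqrt k\,\sigma_k(a)\le\|a\|_{(k)}\le\min\{\|a\|_2,\sqrt k\|a\|_\infty\},\qquad \|x\|\ge\|x\|_1/\sqrt k. \tag{3}$$
The Bregman divergence of $F$ is $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$.

#### Standard facts.

- **(F1)** Mirsky's inequality [13]: $\|x+y\|_1\ge\sum_j|\sigma_j(x)-\sigma_j(y)|$.
- **(F2)** For fixed $Z_l\in E$ and independent random signs $\epsilon_l$, we have $\mathbb E\|\sum_l\epsilon_lZ_l\|_\infty^2\le3q\sum_l\|Z_l\|_\infty^2$ [29].
- **(F3)** If $\varphi\in C^2(\mathbb R)$, then $X\mapsto\operatorname{tr}\varphi(X)$ is $C^2$ on symmetric matrices [24]. In an eigenbasis of $X$ with eigenvalues $t_j$, its second derivative in direction $Z$ is $\sum_{j,l}\gamma_{jl}Z_{jl}^2$. Here $\gamma_{jl}$ is the average of $\varphi''$ between $t_j$ and $t_l$.

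#### The computational model.

We count operations on real numbers and assume access to the individual $a_i$. An SVD is treated as exact and charged $\tilde O(d^\omega)$ operations. Algorithms of this cost reach any inverse polynomial accuracy [5, 9], and we do not track rounding errors.

## 3 The relaxation of semi-random recovery.

We work under a condition weaker than (1). For weights $w\in\mathbb R^n_{\ge0}$, let $\|v\|_w^2=\sum_iw_i\langle a_i,v\rangle^2$.

**Assumption 1.** For a known constant $\gamma\in(0,1)$ and a known $\kappa\ge1$, there are unknown weights $w$ such that

- (a) $\|v\|_w\le\|v\|_2$ whenever $\operatorname{rank}v\le k$;
- (b) $\|v_{[k]}\|_2\le\gamma\|v-v_{[k]}\|_1/\sqrt k+\sqrt\kappa\,\|v\|_w$ for all $v\in E$.

Part (b) is the robust null space property. The following lemma gives two standard sufficient conditions.

**Lemma 3.** (i) Condition (1) implies Assumption 1 with $w=\mathbf 1_S/(2m)$ and absolute constants $\gamma,\kappa$.

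(ii) If $\|v\|_2^2/\kappa\le\|v\|_w^2\le\|v\|_2^2$ whenever $\operatorname{rank}v\le(\lceil4\kappa\rceil+1)k$, then Assumption 1 holds with $\gamma=1/2$.

*Proof.* Part (a) is immediate in both cases.

For (i), Theorem 6.13 of [11] states the following. If a matrix $A$ has restricted isometry constant $\delta_{2k}<4/\sqrt{41}\approx0.62$, then all vectors $v$ satisfy $\|v_{[k]}\|_2\le\gamma\|v-v_{[k]}\|_1/\sqrt k+C\|Av\|_2$, where $\gamma<1$ and $C$ depend only on the bound on $\delta_{2k}$. This is (b) in the vector case. For a matrix $v=U\operatorname{diag}(\sigma)V^\top$, apply the theorem to the measurements $\sigma'\mapsto\langle a_i,U\operatorname{diag}(\sigma')V^\top\rangle$, which inherit (1).

For (ii), split $v-v_{[k]}$ into consecutive blocks $v_1,v_2,\dots$ of $\lceil4\kappa\rceil k$ singular directions. Then $\sum_{j\ge2}\|v_j\|_2\le\|v-v_{[k]}\|_1/\sqrt{4\kappa k}$, and
$$\|v_{[k]}\|_2\le\sqrt\kappa\,\|v_{[k]}+v_1\|_w\le\sqrt\kappa\,\|v\|_w+\sqrt\kappa\sum_{j\ge2}\|v_j\|_2.\qquad\square$$

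#### Noise.

**Assumption 2.** The learner knows a radius $R\ge\|x^\star\|_2$ and a cap $\bar w\in(0,\infty]$ with $w_i\le\bar w$ for all $i$.

The learner also chooses a tolerance $\eta\ge0$. Our error bound is stated in terms of
$$\nu^2=\eta^2\sum_iw_i+\bar w\sum_i(|\xi_i|-\eta)_+^2,$$
with the convention $\infty\cdot0=0$. The learner does not need to know $\nu$. For exact measurements, the choice $\eta=0$, $\bar w=\infty$ gives $\nu=0$.

#### Dominating weights.

Let $\Lambda=300q$.

**Lemma 4.** Given a nonzero $a\in\mathbb R^{d\times d}$, in time $d^2\,\mathrm{polylog}(d/\delta)$ one can compute $\ell>0$ such that $\|a\|_{(k)}^2/\Lambda\le\ell\le\|a\|_{(k)}^2$ with probability at least $1-\delta$.

The proof is in Appendix A. In the vector case, $\ell=\|a\|_{(k)}^2$ is computed exactly by sorting the nonzero entries. Given such an estimate $\ell_i$ for each $a_i$, set
$$\hat w_i=\min\{\bar w,1/\ell_i\}.$$

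**Lemma 5.** For all $i$, we have $w_i\le\hat w_i$ and $\hat w_i\|a_i\|_{(k)}^2\le\Lambda$.

*Proof.* Assumption 1(a) gives $w_i\langle a_i,v\rangle^2\le1$ for all $v$ with $\|v\|_2\le1$ and rank at most $k$. Hence $w_i\le\|a_i\|_{(k)}^{-2}\le1/\ell_i$, and also $w_i\le\bar w$. The second claim follows from the lower bound on $\ell_i$. $\square$

#### Cost functions.

Fix the constants
$$c=\frac{1-\gamma}{36},\qquad\lambda=\frac{c^2}{\kappa},\qquad\varepsilon_0=\frac{c\lambda}2 .$$
The algorithm works in phases. A phase starts from an estimate $\bar x$ of rank at most $s$ and a radius $r$. Its target is $v=(x^\star-\bar x)/r$, which has rank at most $k$. Define
$$f_i(x)=\frac{\hat w_i}2\left(\left|\langle a_i,x\rangle-\frac{b_i-\langle a_i,\bar x\rangle}r\right|-\frac\eta r\right)_+^2,$$
$$F=\sum_{i=1}^nf_i,\qquad h(x)=\frac{\lambda\|x\|_1}{\sqrt k},\qquad P=F+h. \tag{4}$$

#### The regularizer.

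Let $\chi(t)=\min\{1,(\sqrt k|t|)^q\}$. Let $\varphi$ be the even function with $\varphi(0)=\varphi'(0)=0$ and $\varphi''=1/d+\chi$, and let $\varphi^*$ be its convex conjugate. Our regularizer is
$$\psi(x)=\sum_j\varphi^*(\sigma_j(x)).$$
By von Neumann's trace inequality, $\psi$ is the conjugate of $\Psi(\theta)=\sum_j\varphi(\sigma_j(\theta))$. For the same reason, if $\theta=U\operatorname{diag}(\sigma)V^\top$ and $\mu\ge0$, then
$$\arg\min_{z\in E}\ \{\psi(z)-\langle\theta,z\rangle+\mu\|z\|_1\}=U\operatorname{diag}\big(\varphi'((\sigma_j-\mu)_+)\big)V^\top. \tag{5}$$

## 4 Algorithm and main theorem statements.

The outer loop halves the radius in each phase.

**Algorithm 1: Semi-random recovery**

1. Input: $(a_i,b_i)_{i\le n}$, the parameters $s,\gamma,\kappa,R,\bar w,\eta$, an accuracy $\varepsilon\le R/2$ and a failure probability $\delta$.
2. Compute each $\hat w_i$, with failure probability $\delta/(2n)$. Set $\bar x=0$ and $N=\lceil\log_2(R/\varepsilon)\rceil$.
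3. For $p=0,\dots,N-1$:
   - Set $r=2^{-p}R$ and define $P$ by (4).
   - Run Algorithm 2 independently $\lceil\log_2(2N/\delta)\rceil$ times. Let $\hat x$ be the output with the smallest value of $P$.
   - If $\|\hat x\|_2\le2$, set $\bar x\leftarrow(\bar x+r\hat x)_{[s]}$.
4. Return $\bar x$.

The inner solver uses the following parameters, whose constants we have not optimized:
$$L=n\Lambda,\quad J=\Big\lceil\log_2\frac{8L}{\varepsilon_0}\Big\rceil,\quad B=3456\,qJ,\quad M=12qB,\quad\rho=\frac1{2\sqrt n},\quad K=\Big\lceil\frac{32q}\rho\Big\rceil .$$

**Algorithm 2: Accelerated variance-reduced dual averaging**

1. Set $x=0$.
2. For each stage $j=0,\dots,J-1$:
   - Set $\tau=(3M2^j)^{-1/2}$, $\beta=1-\tau-\rho$ and $\alpha=1/(2ML\tau)$.
   - Set $x_0=\tilde x_0=x$ and $\theta_0=z_0=0$. Draw $T$ uniformly from $\{0,\dots,\lceil6/\tau\rceil-1\}$.
   - For $t=0,\dots,T-1$, draw $i_1,\dots,i_K$ independently and uniformly from $[n]$, and set
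$$\begin{aligned}
y_t&=\tau z_t+\rho\tilde x_t+\beta x_t,\\
g_t&=\nabla F(\tilde x_t)+\frac nK\sum_{l=1}^K\big(\nabla f_{i_l}(y_t)-\nabla f_{i_l}(\tilde x_t)\big),\\
\theta_{t+1}&=\theta_t-\alpha g_t,\\
z_{t+1}&=\arg\min_{z\in E}\ \{\psi(z)-\langle\theta_{t+1},z\rangle+(t+1)\alpha h(z)\},\\
x_{t+1}&=\tau z_{t+1}+\rho\tilde x_t+\beta x_t,\\
\tilde x_{t+1}&=x_t\text{ with probability }\rho,\text{ and }\tilde x_t\text{ otherwise.}
\end{aligned}$$
   - Set $x\leftarrow x_T$.
3. Return $x$.

The full gradient $\nabla F(\tilde x_t)$ is stored, and is recomputed only when the snapshot $\tilde x_t$ changes. Below, $\tilde O$ hides factors that depend on $\gamma$, and factors polylogarithmic in $n$, $d$, $\kappa$, $1/\delta$ and $\log(R/\varepsilon)$.

**Theorem 6.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 returns $\bar x$ of rank at most $s$ with
$$\|\bar x-x^\star\|_2\le\max\{\varepsilon,\ 9c^{-3/2}\sqrt\kappa\,\nu\}.$$
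In the matrix case, its expected running time is
$$\tilde O\big(nd^2\sqrt\kappa\,\log(R/\varepsilon)\big).$$

The time bound uses $\omega\le5/2$. With a cubic-time SVD, the factor $nd^2$ becomes $nd^2+\sqrt n\,d^3$.

### 4.1 Example: a planted RIP subset with noise.

**Corollary 7.** Suppose that (1) holds and that $m$ and $R$ are known. Let $\eta^2$ be a known upper bound on the average of the $m$ largest values of $\xi_i^2$. Then with probability $1-\delta$, a low-rank matrix is recovered to error $\varepsilon+O(\eta)$, in expected time $\tilde O(nd^2\log(R/\varepsilon))$. If $\xi=0$, knowledge of $m$ is unnecessary.

*Proof.* Use Lemma 3(i) and $\bar w=1/(2m)$. At most $m$ of the $|\xi_i|$ exceed $\eta$, so $\nu^2\le\eta^2/2+\eta^2/2$. If $\xi=0$, take $\eta=0$ and $\bar w=\infty$. $\square$

For instance, the planted set may consist of $O(sd)$ Gaussian matrices [7].

## 5 Sparse recovery in input-sparsity time.

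In the vector case, a direct implementation of Algorithm 2 updates all $d$ coordinates in each iteration. This is too slow when the measurements are sparse. However, the step (5) acts on each coordinate separately, and $\varphi'$ is piecewise polynomial. A coordinate that does not occur in the sampled measurements thus follows an explicit trajectory, and can be updated when it is next needed.

**Theorem 8.** In the vector case, under Assumptions 1 and 2, Algorithm 1 has the guarantee of Theorem 6 and can be implemented in expected time
$$\tilde O\big(\mathrm{nnz}\cdot\sqrt\kappa\,\log(R/\varepsilon)\big).$$

This is why Algorithm 2 does not project onto an $\ell_1$ ball: a projection would couple the coordinates. We need $\psi$ to be strongly convex along the run, so the analysis must show that the points $z_t$ stay in such a ball on their own.

## 6 Proof of main theorems.

Call a phase **valid** if $\|v\|_2\le1$ and $\nu^2\le c\lambda r^2$. In a valid phase, since $\hat w_i\le\bar w$,
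$$F(v)\le\frac{\nu^2}{2r^2}\le\frac{c\lambda}2,\qquad\|v\|_1\le\sqrt k. \tag{6}$$
We show in Section 6.1.1 that every approximate minimizer of $P$ is then close to $v$, and in Section 6.1.2 that Algorithm 2 finds one. The latter rests on the curvature and variance bounds of Section 6.1.3.

### 6.1 Proof of Theorem 6.

With probability at least $1-\delta/2$, all the estimates $\ell_i$ satisfy Lemma 4. We condition on this event here and in the lemmas below.

*Accuracy.* Consider a valid phase. By Lemma 10, we have $P(\hat x)\le\min P+\varepsilon_0$ except with probability $\delta/(2N)$. Lemma 9 then gives $\|\hat x-v\|_2\le1/4$. The update is accepted, and by (2) the new estimate is within $r/2$ of $x^\star$.

Let $r_p=2^{-p}R$. Let $p^*$ be the first $p<N$ with $\nu^2>c\lambda r_p^2$, or $N$ if there is none. By induction and a union bound, with probability at least $1-\delta/2$ the error after $p^*$ phases is at most $r_{p^*}$. If $p^*=N$, this is at most $\varepsilon$.

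Otherwise, (2) and the acceptance test show that any phase $p$, valid or not, moves $\bar x$ by at most $4r_p$. The final error is then at most
$$9r_{p^*}<9\nu/\sqrt{c\lambda}=9c^{-3/2}\sqrt\kappa\,\nu .$$

*Running time.* The weights cost $\tilde O(nd^2)$. A call to Algorithm 2 has at most
$$\sum_{j<J}\big\lceil6\sqrt{3M2^j}\big\rceil=O\big(\sqrt{ML/\varepsilon_0}\big)=\tilde O(\sqrt{n\kappa}) \tag{7}$$
iterations. Each iteration performs one SVD, by (5), and reads $K+\rho n=\tilde O(\sqrt n)$ measurements in expectation. Starting a stage, evaluating $P$ and truncating each take at most one pass and one SVD. The expected cost of a call is therefore
$$\tilde O\big(\sqrt\kappa\,(nd^2+\sqrt n\,d^\omega)\big).$$
By Assumption 1(b), the measurements are injective on the $d$-dimensional space of matrices supported on the first row. Hence $n\ge d$, and $\sqrt n\,d^\omega\le nd^{\omega-1/2}\le nd^2$. There are $\tilde O(\log(R/\varepsilon))$ calls. $\square$

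#### 6.1.1 Bounding the recovery error.

**Lemma 9.** In a valid phase, if $P(x)\le P(v)+\varepsilon_0$, then $\|x-v\|_2\le1/4$ and $\|x\|_1\le2\sqrt k$.

*Proof.* By (6), $F(x)+h(x)\le h(v)+c\lambda$. It follows that
$$\|x\|_1\le\|v\|_1+c\sqrt k\le2\sqrt k,\qquad F(x)\le2\lambda .$$
Let $e=x-v$. The triangle inequality gives
$$|\langle a_i,e\rangle|\le\sqrt{2f_i(x)/\hat w_i}+\sqrt{2f_i(v)/\hat w_i}+2\eta/r .$$
Since $w_i\le\hat w_i$ by Lemma 5,
$$\|e\|_w\le\sqrt{2F(x)}+\sqrt{2F(v)}+2\nu/r\le5\sqrt\lambda=5c/\sqrt\kappa .$$

Let $H=\|e_{[k]}\|_2$. As $v$ has rank at most $k$, (F1) gives $\|x\|_1\ge\|v\|_1-\|e_{[k]}\|_1+\|e-e_{[k]}\|_1$. Therefore
$$\|e-e_{[k]}\|_1\le\sqrt k\,(H+c).$$
Assumption 1(b) now yields $H\le\gamma(H+c)+5c$, that is, $H+c\le6c/(1-\gamma)=1/6$. Finally,
$$\|e\|_2^2\le H^2+\sigma_k(e)\,\|e-e_{[k]}\|_1\le H^2+H(H+c)\le\frac1{18}.\qquad\square$$

#### 6.1.2 Bounding the optimization error.

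**Lemma 10.** In a valid phase, the output $x$ of Algorithm 2 satisfies $P(x)\le\min P+\varepsilon_0$ with probability at least $1/2$.

Let $u$ be a minimizer of the coercive function $P$, and write $\Delta(x)=P(x)-P(u)\ge0$. Lemma 9 gives $\|u\|_2\le5/4$ and $\|u\|_1\le2\sqrt k$. Hence $\psi(u)\le3$ by Lemma 12.

We first analyze the **constrained run**, in which $z_{t+1}$ is the minimizer over
$$Q=\{z\in E:\|z\|_1\le B\sqrt k\}$$
instead of over $E$. Within a stage, define
$$\Pi_t(z)=\psi(z)-\langle\theta_t,z\rangle+t\alpha h(z),\qquad V_t=\Pi_t(u)-\Pi_t(z_t),$$
$$\Phi_t=\Delta(x_t)+\Delta(\tilde x_t)+\frac\tau\alpha V_t .$$
The point $z_t$ minimizes $\Pi_t$ over $Q$, so Lemma 12 implies
$$\Pi_t(z)-\Pi_t(z_t)\ge\frac{\|z-z_t\|^2}{2M}\qquad\text{for all }z\in Q. \tag{8}$$
Since $u\in Q$, both $V_t$ and $\Phi_t$ are nonnegative. Let $\mathbb E_t$ denote expectation conditioned on the history before iteration $t$.

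**Lemma 11.** In the constrained run, $\mathbb E_t\Phi_{t+1}\le\Phi_t-\tau\Delta(x_t)$.

*Proof.* Let $\zeta=\tau\|z_{t+1}-z_t\|$ and $e_t=g_t-\nabla F(y_t)$. We have $\Pi_{t+1}=\Pi_t+\alpha(\langle g_t,\cdot\rangle+h)$ and $\tau/\alpha=2ML\tau^2$. Applying (8) at $z_{t+1}$,
$$\frac\tau\alpha(V_{t+1}-V_t)\le-L\zeta^2+\tau\langle g_t,u-z_{t+1}\rangle+\tau h(u)-\tau h(z_{t+1}).$$
Since $x_{t+1}-y_t=\tau(z_{t+1}-z_t)$, Lemma 13(i) gives
$$F(x_{t+1})\le F(y_t)+\tau\langle g_t,z_{t+1}-z_t\rangle+\|e_t\|_{(k)}\zeta+\frac L2\zeta^2 .$$
Add these inequalities and use $\|e_t\|_{(k)}\zeta-L\zeta^2/2\le\|e_t\|_{(k)}^2/(2L)$. Taking expectations with Lemma 13(ii),
$$\begin{aligned}
&\mathbb E_t\Big[F(x_{t+1})+\tau h(z_{t+1})+\frac\tau\alpha(V_{t+1}-V_t)\Big]\\
&\qquad\le F(y_t)+\tau\langle\nabla F(y_t),u-z_t\rangle+\rho D_F(\tilde x_t,y_t)+\tau h(u).
\end{aligned}$$
The definition of $y_t$ gives
$$\tau(u-z_t)=\tau(u-y_t)+\rho(\tilde x_t-y_t)+\beta(x_t-y_t),$$
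and $\beta\ge0$ because $\tau,\rho\le1/2$. By convexity of $F$, the right side of the previous inequality is at most $\tau P(u)+\rho F(\tilde x_t)+\beta F(x_t)$. Convexity of $h$ gives $h(x_{t+1})\le\tau h(z_{t+1})+\rho h(\tilde x_t)+\beta h(x_t)$. Therefore
$$\mathbb E_t\Big[\Delta(x_{t+1})+\frac\tau\alpha V_{t+1}\Big]\le\beta\Delta(x_t)+\rho\Delta(\tilde x_t)+\frac\tau\alpha V_t .$$
Adding $\mathbb E_t\Delta(\tilde x_{t+1})=\rho\Delta(x_t)+(1-\rho)\Delta(\tilde x_t)$ proves the lemma. $\square$

*Proof of Lemma 10.* Let $\Delta_j=2^{1-j}L$. We claim that in the constrained run, the point $x$ after $j$ stages satisfies $\mathbb E\Delta(x)\le\Delta_j$. For $j=0$, Lemma 5 and (6) give
$$\Delta(0)\le F(0)\le\sum_i\hat w_i\langle a_i,v\rangle^2+2F(v)\le L+1\le2L .$$

Assume the claim for $j$. In stage $j$ we have $\tau/\alpha=\Delta_j/3$ and $V_0=\psi(u)\le3$, so $\mathbb E\Phi_0\le3\Delta_j$. For the analysis, continue the stage for all $\lceil6/\tau\rceil$ iterations, independently of $T$. Summing Lemma 11 gives
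$$\mathbb E\Delta(x_T)\le\frac{\mathbb E\Phi_0}{\tau\lceil6/\tau\rceil}\le\frac{\Delta_j}2 ,$$
which proves the claim. Since $\Delta_J\le\varepsilon_0/4$, the constrained run ends with $\Delta(x)\le\varepsilon_0$ with probability at least $3/4$.

It remains to remove the constraint. Within stage $j$, the sequence $\Phi_t$ is a nonnegative supermartingale. By the maximal inequality,
$$\Pr\big[\max_t\Phi_t\ge12J\Delta_j\big]\le\frac1{4J}.$$
So with probability at least $3/4$, we have $V_t<36J$ throughout all stages. On the other hand, if $z_t$ lies on the boundary of $Q$, then (3) gives $\|u-z_t\|\ge B-2\ge B/2$. In that case (8) gives
$$V_t\ge\frac{B^2}{8M}=\frac B{96q}=36J .$$
Hence, with probability at least $3/4$, every $z_t$ lies in the interior of $Q$ and so minimizes $\Pi_t$ over all of $E$. On this event the constrained run coincides with Algorithm 2 under the same random choices. A union bound completes the proof. $\square$

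#### 6.1.3 Bounding the curvature and the variance.

**Lemma 12.** We have $0\le\psi(x)\le\frac12\|x\|_2^2+\|x\|_1/\sqrt k$ for all $x$. On $Q$, the function $\psi$ is $(1/M)$-strongly convex with respect to $\|\cdot\|$.

*Proof.* For $t\ge0$ we have $\varphi'(t)\ge t-1/\sqrt k$. Thus $0\le(\varphi^*)'(t)=(\varphi')^{-1}(t)\le t+1/\sqrt k$, and integrating gives the first claim.

For the second claim, we start with the scalar inequality
$$\chi(t)\le2^{-q}+4q\sqrt k\,\varphi'(t)\qquad(t\ge0). \tag{9}$$
It is clear when $\sqrt k\,t\le1/2$. Otherwise,
$$\varphi'(t)\ge\int_0^t\chi\ge\frac{\chi(t)\min\{t,1/\sqrt k\}}{q+1}\ge\frac{\chi(t)}{4q\sqrt k}.$$

Write $\hat a=\begin{pmatrix}0&a\\a^\top&0\end{pmatrix}$, so that $\Psi(\theta)=\frac12\operatorname{tr}\varphi(\hat\theta)$. Since $\chi(t)$ is nondecreasing in $|t|$, the average of $\varphi''$ between $t$ and $t'$ lies in $[1/d,\ 1/d+\chi(t)+\chi(t')]$. By (F3), $\Psi$ is $C^2$ and
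$$\frac{\|a\|_2^2}d\le\nabla^2\Psi(\theta)[a,a]\le\frac{\|a\|_2^2}d+\operatorname{tr}\big(\chi(\hat\theta)\hat a^2\big). \tag{10}$$
In particular, $\nabla\Psi$ is a bijection of $E$, and $\nabla^2\psi(x)=\nabla^2\Psi(\theta)^{-1}$ at $x=\nabla\Psi(\theta)$.

Suppose that this $x$ lies in $Q$. Its singular values are $\varphi'(\sigma_j(\theta))$, so (9) gives
$$\operatorname{tr}\chi(\hat\theta)\le2d\,2^{-q}+8q\sqrt k\,\|x\|_1\le1+8qBk .$$
We have $0\preceq\chi(\hat\theta)\preceq I$ and $\hat a^2\preceq\sigma_k(a)^2I+(\hat a^2-\sigma_k(a)^2I)_+$. Together with (3), these give
$$\operatorname{tr}\big(\chi(\hat\theta)\hat a^2\big)\le\sigma_k(a)^2\operatorname{tr}\chi(\hat\theta)+2\|a\|_{(k)}^2\le(3+8qB)\|a\|_{(k)}^2 .$$
Also $\|a\|_2^2/d\le\|a\|_{(k)}^2$, so (10) yields $\nabla^2\Psi(\theta)[a,a]\le M\|a\|_{(k)}^2$. By Cauchy–Schwarz, for all $a,y\in E$,
$$\langle a,y\rangle^2\le\nabla^2\Psi(\theta)[a,a]\cdot\nabla^2\psi(x)[y,y].$$
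Maximizing over $\|a\|_{(k)}\le1$ gives $\nabla^2\psi(x)[y,y]\ge\|y\|^2/M$ on the convex set $Q$. $\square$

**Lemma 13.** (i) For all $x,y$, we have $D_F(x,y)\le\frac L2\|x-y\|^2$.

(ii) We have $\mathbb E_tg_t=\nabla F(y_t)$ and $\mathbb E_t\|g_t-\nabla F(y_t)\|_{(k)}^2\le2L\rho\,D_F(\tilde x_t,y_t)$.

*Proof.* Each $f_i$ is $\hat w_i$ times a convex, 1-smooth scalar function of $\langle a_i,x\rangle$. With Lemma 5, this gives
$$D_{f_i}(x,y)\le\frac\Lambda2\|x-y\|^2,\qquad\|\nabla f_i(x)-\nabla f_i(y)\|_{(k)}^2\le2\Lambda D_{f_i}(x,y).$$
Summing the first inequality proves (i).

For (ii), unbiasedness is immediate. Let $Z_l=n(\nabla f_{i_l}(y_t)-\nabla f_{i_l}(\tilde x_t))$. The second inequality gives $\mathbb E_t\|Z_l\|_{(k)}^2\le2L\,D_F(\tilde x_t,y_t)$. Split $Z_l$ into $Z_l'=(Z_l)_{[k]}$ and $Z_l''=Z_l-Z_l'$. Then $\|Z_l'\|_2=\|Z_l\|_{(k)}$ and $\sqrt k\|Z_l''\|_\infty\le\|Z_l\|_{(k)}$. By symmetrization, (3) and (F2),
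$$\begin{aligned}
\mathbb E_t\Big\|\sum_l(Z_l-\mathbb E_tZ_l)\Big\|_{(k)}^2
&\le8\,\mathbb E_t\Big\|\sum_l\epsilon_lZ_l'\Big\|_2^2+8k\,\mathbb E_t\Big\|\sum_l\epsilon_lZ_l''\Big\|_\infty^2\\
&\le32q\sum_l\mathbb E_t\|Z_l\|_{(k)}^2 .
\end{aligned}$$
Divide by $K^2$ and use $32q/K\le\rho$. $\square$

### 6.2 Proof of Theorem 8.

The accuracy argument of Section 6.1 covers both cases, so we only need to bound the running time. No measurement is zero, and by Assumption 1(b) every coordinate occurs in some measurement. Hence $\mathrm{nnz}\ge\max\{n,d\}$.

For each coordinate, store the last time $t_0$ at which it was updated, together with its entries of $\theta_{t_0}$ and $x_{t_0}$. Suppose that from time $t_0$ to time $t$ the snapshot $\tilde x$ is fixed and no sampled measurement contains the coordinate. Restricted to that coordinate, for $t_0<l\le t$,
$$\theta_l=\theta_{t_0}-(l-t_0)\alpha\nabla F(\tilde x),\qquad z_l=\operatorname{sign}(\theta_l)\,\varphi'\big((|\theta_l|-l\alpha\lambda/\sqrt k)_+\big),$$
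$$x_t=\beta^{t-t_0}x_{t_0}+\sum_{l=t_0+1}^t\beta^{t-l}(\tau z_l+\rho\tilde x).$$

The function $\varphi'$ is a polynomial of degree $q+1$ on $[0,1/\sqrt k]$ and is affine beyond it. Thus $z_l$ is a polynomial in $l$ of degree at most $q+1$ on each of at most five intervals. Their endpoints solve the four affine equations $\pm\theta_l-l\alpha\lambda/\sqrt k\in\{0,1/\sqrt k\}$.

During a stage, tabulate the powers of $\beta$ and the sums $W_p(t)=\sum_{l=1}^t\beta^{t-l}l^p$ for $0\le p\le q+1$. This costs $O(q)$ per iteration. For $t_1\le t_2\le t$,
$$\sum_{l=t_1+1}^{t_2}\beta^{t-l}l^p=\beta^{t-t_2}W_p(t_2)-\beta^{t-t_1}W_p(t_1).$$
A coordinate can therefore be brought up to date exactly in $O(q^2)$ operations.

In each iteration, toss the snapshot coin first. If the snapshot is to change, bring all coordinates up to date, perform the iteration directly, and recompute the full gradient. This costs $\tilde O(\mathrm{nnz})$ in expectation and occurs with probability $\rho$. Otherwise, update only the coordinates of the sampled measurements, at expected cost $\tilde O(K\cdot\mathrm{nnz}/n)$.

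An iteration thus costs $\tilde O(\mathrm{nnz}/\sqrt n)$ in expectation. By (7), a call to Algorithm 2 costs $\tilde O(\mathrm{nnz}\sqrt\kappa)$. All remaining work is $\tilde O(\mathrm{nnz})$ per stage. $\square$

## 7 Conclusion.

For sparse and low-rank recovery under the RIP, adversarially added measurements cost only the time needed to read them, up to logarithmic factors. The good reweighting appears only in the analysis. The algorithm uses weights that dominate it, and variance reduction absorbs the resulting loss of smoothness.

Several questions remain. Our matrix bound relies on fast matrix multiplication, and we do not know whether this is necessary. The algorithm also reads individual measurements, so it does not benefit from fast transforms that apply all of them at once. Finally, matrix completion does not satisfy Assumption 1, and extending the method to it would require a norm that accounts for incoherence.

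## Appendix A. Estimating the norm of a measurement.

We prove Lemma 4 using two known results.

- **Trace estimation** [16, 3, 27]. For $X\succeq0$, the average of $g^\top Xg$ over $O(\log(1/\delta))$ independent random sign vectors $g$ lies in $[\frac12\operatorname{tr}X,\ 2\operatorname{tr}X]$ with probability at least $1-\delta$.
- **Coordinate descent** [23]. Let $H\succ0$ and $Hy=g$. Randomized coordinate descent from $0$, with probabilities proportional to the diagonal of $H$, satisfies $\mathbb E\|y_t-y\|_H^2\le(1-\lambda_{\min}(H)/\operatorname{tr}H)^t\|y\|_H^2$.

*Proof of Lemma 4.* Let $C(t)$ be the number of $j$ with $\sigma_j(a)^2>t$. Then
$$A:=\|a\|_{(k)}^2=\int_0^\infty\min\{k,C(t)\}\,dt .$$
For $l=0,\dots,q$, define
$$\mu_l=2^l\|a\|_2^2/d,\qquad H_l=a^\top a+\mu_lI,\qquad Y_l=I-\mu_lH_l^{-1},\qquad N_l=\operatorname{tr}Y_l^{2q}.$$
The eigenvalues of $Y_l$ are $\sigma_j^2/(\sigma_j^2+\mu_l)$. Their $2q$-th powers are at most $4^{-q}$ when $\sigma_j^2\le\mu_l$, and at least $1/3$ when $\sigma_j^2>2q\mu_l$. Hence
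$$C(2q\mu_l)/3\le N_l\le C(\mu_l)+2^{-q}. \tag{11}$$

*Estimating $N_l$.* We have $\operatorname{tr}H_l\le2d\mu_l$ and $H_l\succeq\mu_lI$. A coordinate descent step costs $O(d)$ if we maintain the product $ay_t$. By Markov's inequality, $O(d\log(1/(\zeta\delta')))$ steps give $\|y_t-y\|_{H_l}\le\zeta\|y\|_{H_l}$ with probability at least $1-\delta'$. This implies $\mu_l\|y_t-y\|_2\le\zeta\|g\|_2$, so it computes $Y_lg$ to error $\zeta\|g\|_2$.

Since $0\preceq Y_l\preceq I$, repeating this $q$ times computes $Y_l^qg$ to error $((1+\zeta)^q-1)\|g\|_2$. For a sign vector $g$ and a suitable $\zeta=1/\mathrm{poly}(d)$, the error is at most $2^{-q}$.

Let $X_l$ be the root mean square of the computed norms $\|Y_l^qg\|_2$ over $O(\log(q/\delta))$ sign vectors, and set $\tilde N_l=2(X_l+2^{-q})^2$. Choose $\delta'$ small enough for a union bound over all the solves. Then with probability at least $1-\delta$, for every $l$,
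$$N_l\le\tilde N_l\le2\big(\sqrt{2N_l}+2^{1-q}\big)^2\le8(N_l+2^{-q}). \tag{12}$$
The total time is $d^2\,\mathrm{polylog}(d/\delta)$.

*Combining the estimates.* Let
$$\Sigma=k\mu_0+\sum_{l=0}^q\mu_l\min\{k,\tilde N_l\}.$$
We have $k\mu_0\le A$, because the average of the $k$ largest squared singular values is at least the average of all of them. Integrating over the disjoint intervals $(\mu_l/2,\mu_l]$ gives $\sum_l\mu_l\min\{k,C(\mu_l)\}\le2A$. By (11) and (12),
$$\Sigma\le A+16A+16\cdot2^{-q}\sum_l\mu_l\le49A .$$
In the other direction, $C(t)=0$ for $t\ge\mu_q$. Splitting the integral at the points $2q\mu_l$ gives
$$A\le2qk\mu_0+\sum_l2q\mu_l\min\{k,C(2q\mu_l)\}\le6q\,\Sigma .$$
Thus $\ell=\Sigma/49$ satisfies $A/(294q)\le\ell\le A$. $\square$
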